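# Optimal Convergence Time of Self-organized Polygon Formation under Overshoot Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast a ring of robots can form a polygon when only the $m$ vertex robots can be commanded. The others keep the midpoint rule of Yang, Xiao, Lyu, Zhou and Fang, in the version based on the latest measurements. We assume that $m\ge3$ is fixed and that the chain lengths are known and all of order $n$. The error is measured in an energy norm.

For all such lengths and every overshoot bound $K$ above a constant, the worst-case time needed to halve the error is found up to a constant factor. First, a lower bound is proved for arbitrary vertex strategies. It is of order $n^2$ for equal lengths, and it is never below order $\max\{n,(n^m/K^{m-1})^{2/(2m-1)}\}$. Second, the bound is attained, by a memoryless distributed law for constant overshoot and by a centralized strategy for larger overshoot. For typical lengths, the optimal time under constant overshoot is therefore of order $n^{2m/(2m-1)}$, whereas the original controller needs at least order $n^2$. Linear time always requires an overshoot of order at least $n^{1/(2m-2)}$, and for typical lengths this suffices.

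## I. INTRODUCTION

Large robot teams are easier to operate when a few members receive instructions and the rest obey a simple local rule. The polygon formation scheme of Yang et al. [1] is built on this principle. The robots form a ring, and each follower moves toward the midpoint of its neighbors while averaging their velocities. Each vertex robot estimates the length of an adjacent chain and then regulates one spacing. The convergence theorem of [1] requires a gain of order at most $n^{-2}$, where $n$ is the chain length, and gives no rate. It is natural to ask how much better vertex robots could do with the same followers.

Quadratic convergence times are familiar for linear rules on robot chains [2]. They can be reduced by changing the rule of every robot, for instance through asymmetric gains [3] or visible states [4]. If the followers are left unchanged, an end robot can instead absorb the waves that reach it. This idea was developed for platoons by Martinec et al. [5], and absorbing boundaries can stabilize trees of strings in finite time [6]. However, a ring has no end. A vertex robot that absorbs a wave from one chain launches it into the next.

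Arithmetic obstructions to control are also known. Parlangeli and Notarstefano [7] characterized the reachability of first-order consensus on a cycle by divisibility conditions on the positions of the leaders. For continuous strings, Diophantine properties of the lengths govern controllability and decay rates [8], [9]. Zhou [10] recently described resolvent peaks by the sum of a Diophantine distance and a damping term. However, these results concern reachability, controllable spaces, or the decay of a given closed loop. They do not give the least time achievable by a finite team over all strategies. Some restriction on the transient is natural in that question, since fast control can produce large peaks [11].

This paper answers the question for the follower rule of [1] that uses the latest measurements, with a fixed number of chains of known and comparable lengths. We introduce an explicit number $\tau_K$, depending on the chain lengths and the allowed overshoot $K$, and prove the following.

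1. No vertex strategy can guarantee to halve the error in fewer than $\tau_K/40$ steps, even if it is nonlinear and knows the whole state.
2. The vertex law of [1], with different gains, does so in $O(\tau_1)$ steps with constant overshoot.
3. For every $K$ above a constant, a centralized strategy does so in $O(\tau_K)$ steps.
4. The smallest possible order of $\tau_K$ is $\max\{n,(n^m/K^{m-1})^{2/(2m-1)}\}$, and this is also its typical order.

The lower bound is a quantitative form of the Popov–Belevitch–Hautus argument used in [7]. The upper bounds use the traveling-wave viewpoint of [5]. To our knowledge, the formula for the optimal time and the resulting exponents are new.

Section II sets up the problem, and Section III proves the lower bound. The matching controllers are constructed in Section IV. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

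The plane is identified with $\mathbb C$, and $\iota$ is the imaginary unit. The 2-norm is $\|\cdot\|$, and the conjugate transpose of $f$ is $f^H$. A superscript $+$ denotes the value at the next instant. The positive constants $c$ and $C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the parameters $m$ and $\Lambda$ below.

### B. Graph theory

The robots are the nodes $0,\dots,N-1$ of a ring graph, with indices taken modulo $N$. Edge $j$ joins robots $j$ and $j+1$. The normalized Laplacian $L$ satisfies
$$(Lf)_j=f_j-\tfrac12(f_{j-1}+f_{j+1}),\qquad f^HLf=\tfrac12\sum_j|f_{j+1}-f_j|^2 .$$

### C. Polygon formation

Let $m\ge3$ and $0=s_0<s_1<\dots<s_m=N$. The vertex robots form the set $S=\{s_1,\dots,s_m\}$, where $s_m$ and $s_0$ are the same robot. Chain $i$ consists of the $n_i=s_i-s_{i-1}$ edges between $s_{i-1}$ and $s_i$. Throughout, $\Lambda\ge2$ is fixed and $n$ is an integer with
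$$2\le n\le n_i\le\Lambda n,\qquad i=1,\dots,m .$$

The desired value of $q_{s_{i-1}}-q_{s_i}$ is $r_i^*$, where $\sum_ir_i^*=0$. A target configuration $q^*$ satisfies $q_j^*-q_{j+1}^*=r_i^*/n_i$ on chain $i$. It is unique up to translation.

### D. Problem formulation

As in [1], the positions obey $q_j^+=q_j+\Delta t\,v_j$, and every follower $j\notin S$ applies
$$v_j^+=\frac\alpha2(q_{j+1}+q_{j-1}-2q_j)+\frac{v_{j+1}+v_{j-1}}2. \tag{1}$$
The vertex law of [1] is the case $\kappa_1=\dots=\kappa_{m-1}=1$, $\kappa_m=0$ of
$$v_{s_i}^+=\kappa_i\Big[\alpha\Big(q_{s_i-1}-q_{s_i}-\frac{r_i^*}{n_i}\Big)+v_{s_i-1}\Big]. \tag{2}$$
We assume that the estimation phase is over, so that the chain lengths are known. Collisions are not modeled.

Let $\delta=\alpha\Delta t\in(0,1]$, a range that contains all the gains allowed in [1]. Put $e=q-q^*$, $w=\Delta t\,v$ and $g_j=e_{j+1}-e_j$. Then
$$e^+=e+w,\qquad w_j^+=w_j-\big(L(\delta e+w)\big)_j\quad(j\notin S). \tag{3}$$
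The formation error is measured by the energy norm
$$E=\big(\|w\|^2+\delta\,e^HLe\big)^{1/2}=\big(\|w\|^2+\tfrac\delta2\|g\|^2\big)^{1/2}.$$
It vanishes exactly when the team is at rest in a target configuration.

**Definition 1.** For $K\ge1$, the *convergence time* $T(\delta,K)$ is the least integer $T$, possibly infinite, with the following property. From every initial state, the vertex velocities at times $1,2,\dots$ can be chosen so that, for some $k\le T$,
$$E(k)\le\tfrac12E(0)\qquad\text{and}\qquad\max_{k'\le k}E(k')\le KE(0).$$

No restriction is placed on how these velocities are computed.

For a vector $p=(p_1,\dots,p_m)$ of positive integers, let
$$\nu(p)=\max_i\frac{p_i}{n_i},\qquad\sigma(p)=\max_i\frac{p_i}{n_i}-\min_i\frac{p_i}{n_i}.$$
The *resonance time* of the ring is
$$\tau_K=\max\Big\{n,\ \max_p\frac1{\nu(p)^2+K\sigma(p)}\Big\}. \tag{4}$$
The vector $p$ describes a standing wave with $p_i$ periods on chain $i$. The term $\nu^2$ accounts for its damping by the followers. The term $K\sigma$ accounts for the vertex robots, which can act on it only through the frequency mismatch between the chains.

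## III. LOWER BOUND ON THE CONVERGENCE TIME

### A. A bound for arbitrary vertex strategies

For $\mu\ge0$, define
$$M_\mu=\begin{bmatrix}1&\sqrt{\delta\mu}\\-\sqrt{\delta\mu}&1-\mu\end{bmatrix}.$$
Since $M_\mu+\operatorname{diag}(0,\mu)$ is a rotation multiplied by $\sqrt{1+\delta\mu}$, we have
$$\|M_\mu z\|\ge(1-\mu)\|z\|,\qquad z\in\mathbb C^2. \tag{5}$$

**Theorem 1.** For all $\delta\in(0,1]$ and $K\ge1$, we have $T(\delta,K)\ge\tau_K/40$.

*Proof:* The two terms of (4) are treated separately.

*a) The standing wave.* Fix $p$ and write $\nu=\nu(p)$, $\sigma=\sigma(p)$. We show that $T\ge1/(40(\nu^2+K\sigma))$. If $\nu\ge1/6$, this follows from $T\ge1$. Otherwise, let $\phi$ be the real unit vector proportional to
$$\frac{\sin(2\pi p_il/n_i)}{\sin(2\pi p_i/n_i)}\qquad\text{at robot }s_{i-1}+l,\quad 0\le l\le n_i .$$
At each vertex robot $s$ we have $\phi_s=0$ and $\phi_{s-1}=-\phi_{s+1}$. Hence $L\phi=\mu_i\phi$ on chain $i$, including its endpoints, with $\mu_i=2\sin^2(\pi p_i/n_i)$.

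Let $\omega_i$ be the sum of $\phi_j^2$ over chain $i$, so that $\sum_i\omega_i=1$. Put
$$\mu=\phi^TL\phi=\sum_i\omega_i\mu_i,\qquad\chi=L\phi-\mu\phi .$$
Then $0<\mu\le2\pi^2\nu^2<1$. The numbers $\sqrt{\mu_i}$ differ by at most $\sqrt2\pi\sigma$, so $\mu_i-\mu_{\min}\le2\sqrt2\pi\sigma\sqrt{\mu_i}$. Consequently,
$$\|\chi\|^2=\sum_i\omega_i(\mu_i-\mu)^2\le\sum_i\omega_i(\mu_i-\mu_{\min})^2\le8\pi^2\sigma^2\mu. \tag{6}$$

Consider
$$z=\big[\sqrt{\delta/\mu}\;\phi^TLe,\ \ \phi^Tw\big]^T .$$
The Cauchy–Schwarz inequality gives $\|z\|\le E$. We choose the initial state $e=\phi$, $w=0$, for which equality holds. Since $\phi$ vanishes on $S$, the vertex commands do not enter $\phi^Tw^+$, and (3) yields
$$z^+=M_\mu z+(\chi^Tw)\big[\sqrt{\delta/\mu},\ -1\big]^T .$$
By (5), (6) and $\mu+\delta\le2$,
$$\|z^+\|\ge(1-\mu)\|z\|-4\pi\sigma\|w\| .$$
As long as $E\le KE(0)$, induction gives
$$E(k)\ge\|z(k)\|\ge\big(1-k(\mu+4\pi K\sigma)\big)E(0)\ge\big(1-20k(\nu^2+K\sigma)\big)E(0).$$
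This proves the claim.

*b) Finite speed of propagation.* It remains to show that $T\ge n/40$, and we may assume $n\ge40$. Choose $\ell=\lfloor n/2\rfloor$ consecutive followers at distance at least $n/4$ from $S$. Let $w(0)$ be their indicator vector, and let $e(0)=0$.

Consider the reference trajectory in which (3) holds at every robot, and let $E_0$ be its error. For a real unit eigenvector $\phi$ of $L$ with eigenvalue $\mu$, the pair $(\sqrt{\delta\mu}\,\phi^Te,\phi^Tw)$ evolves by $M_\mu$. By (5), its squared norm after $k$ steps is at least $1-2k\mu$ times the initial value. Summing over an orthonormal eigenbasis gives
$$E_0(k)^2\ge\|w(0)\|^2-2k\,w(0)^TLw(0)=\ell-2k .$$

At time $k$, the reference trajectory is supported within distance $k$ of the chosen followers. Its difference from any controlled trajectory is supported within distance $k$ of $S$. For $k\le n/10$, these supports are at distance at least two, so they involve different robots and different edges. Therefore
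$$E(k)^2\ge\ell-2k>\ell/4=E(0)^2/4 ,$$
and $T>n/10$. $\square$

**Remark 1.** The controller of [1] needs at least $n^2/\pi^2$ steps, whatever the gain and the chain lengths. To see this, start at rest with $e_{s_{m-1}+l}=\sin(\pi l/n_m)$ on chain $m$ and $e=0$ elsewhere. Since $\kappa_m=0$, no vertex robot reacts to this chain, and none ever moves. The mode evolves by $M_\mu$ with $\mu=1-\cos(\pi/n_m)\le\pi^2/(2n^2)$. Thus (5) gives $E(k)\ge(1-k\mu)E(0)$.

### B. Dependence on the chain lengths

The best possible order of the resonance time is
$$\tau_K^*=\max\Big\{n,\ \Big(\frac{n^m}{K^{m-1}}\Big)^{2/(2m-1)}\Big\},$$
and most choices of chain lengths come within a constant factor of it.

**Theorem 2.** Let $K\ge1$.

(a) For all chain lengths in $[n,\Lambda n]$, we have $c\,\tau_K^*\le\tau_K\le\Lambda^2n^2$.

(b) If $n_1,\dots,n_m$ are independent and uniform on $\{n,\dots,2n\}$, then
$$\Pr(\tau_K>\gamma\tau_K^*)\le C\gamma^{-3/2}\qquad\text{for all }\gamma\ge1 .$$

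Appendix A contains the proof. The word *typical* always refers to part (b).

## IV. FORMATION CONTROL IN OPTIMAL TIME

Throughout this section the follower gain is $\delta=1/2$, independently of $n$. This value lies outside the sufficient condition of [1], and convergence will be proved directly.

### A. Traveling-wave form

For this gain, (1) separates exactly into two waves. On edge $j$, define
$$x_j=w_j-\tfrac12g_j,\qquad y_j=w_{j+1}+\tfrac12g_j .$$
The state $X=(x,y)$ lies in the subspace $\mathcal H=\{X:\sum_j(x_j-y_j)=0\}$. We write the commands as $u_i=2w_{s_i}^+$, with $u_0=u_m$.

Define the linear map $W(X,u)=(x',y')$ by
$$\begin{aligned}x_j'&=x_{j-1},& y_{j-1}'&=y_j&&(j\notin S),\\ x_{s_i}'&=u_i-y_{s_i},\quad& y_{s_i-1}'&=u_i-x_{s_i-1}\quad&&(1\le i\le m).\end{aligned} \tag{7}$$
In both cases $x'_j-y'_{j-1}=x_{j-1}-y_j$, so $W$ preserves $\mathcal H$.

**Lemma 1.** The dynamics satisfy
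$$X^+=\tfrac12X+\tfrac12W(X,u). \tag{8}$$
Moreover, $\|X\|\le2E$ and $E^+\le\|X^+\|+\sqrt2\|X\|$.

*Proof:* On every edge, $g_j^+=y_j-x_j$. Hence
$$x_j^+=\tfrac12x_j+\tfrac12(2w_j^+-y_j),\qquad y_{j-1}^+=\tfrac12y_{j-1}+\tfrac12(2w_j^+-x_{j-1}).$$
For a follower, (3) reads $2w_j^+=x_{j-1}+y_j$. This proves (8). The first inequality follows from the definition of $X$. For the second, $w^+=x^++g^+/2$ gives $E^+\le\|w^+\|+\|g^+\|/2\le\|x^+\|+\|y-x\|$. $\square$

The distance of a frequency $\theta$ from a common resonance of all chains is measured by
$$\varepsilon(\theta)=\max_i|e^{2\iota n_i\theta}-1| .$$

**Lemma 2.** If $0<|\theta|\le\tau_K^{-1/2}$, then $\varepsilon(\theta)\ge n\min\{|\theta|,\ 1/(K\tau_K)\}$.

*Proof:* Take $\theta>0$, and let $p_i$ be an integer nearest to $n_i\theta/\pi$. Since $2|\sin n_i\theta|\ge4|n_i\theta/\pi-p_i|$,
$$|\theta/\pi-p_i/n_i|\le\varepsilon(\theta)/(4n).$$
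If some $p_i$ is zero, then $\varepsilon(\theta)\ge n\theta$. Otherwise $\nu(p)\le2\theta/\pi$ and $\sigma(p)\le\varepsilon(\theta)/(2n)$. By (4),
$$\frac1{\tau_K}\le\frac4{\pi^2\tau_K}+\frac{K\varepsilon(\theta)}{2n},$$
and the claim follows from $4/\pi^2<1/2$. $\square$

### B. Distributed control with constant overshoot

We now let all $m$ vertex robots apply (2) with small positive gains.

**Theorem 3.** Let $\delta=1/2$ and $0<\kappa/\Lambda\le\kappa_i\le\kappa\le1/4$ for all $i$. Under (1) and (2), the team converges to a target configuration, and
$$E(k)\le Ce^{-ck/R}E(0),\qquad R=\max\Big\{\frac n\kappa,\ \frac{\kappa\tau_1^2}n\Big\}.$$
In particular, the gains $\kappa_i=n/(4\tau_1)$ give $R=4\tau_1$.

Under (2), the commands are $u_i=2\kappa_ix_{s_i-1}$. Let $U:\mathcal H\to\mathcal H$ be the resulting map $X\mapsto W(X,u)$. By (8), the closed-loop matrix is $A=(I+U)/2$. We use the abbreviations
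$$\rho_i=1-2\kappa_i\in[\tfrac12,1),\qquad a_i=x_{s_i-1},\qquad b_i=y_{s_{i-1}} .$$
In one application of $U$, the values $a_i$ and $b_i$ leave chain $i$. They are replaced by $u_{i-1}-b_i$ in $x$ and by $u_i-a_i=-\rho_ia_i$ in $y$.

The following estimates are proved in Appendix B.

**Lemma 3.** On $\mathcal H$, we have $\|(I-U)^{-1}\|\le Cn/\kappa$. If $\varepsilon(\theta)>0$, then
$$\|(e^{\iota\theta}I-U)^{-1}\|\le Cn\Big(\frac1\kappa+\frac\kappa{\varepsilon(\theta)^2}\Big).$$

*Proof of Theorem 3:* We a) construct a norm in which $U$ is a contraction, b) bound the resolvent of $A$ on the unit circle, and c) deduce the decay rate.

*a)* Define
$$V(X)=\sum_i\frac{1-\rho_i}{\rho_i}\sum_{j\in\text{chain }i}\big(\rho_i|x_j|^2+|y_j|^2\big).$$
Since $u_i=(1-\rho_i)a_i$,
$$V(UX)-V(X)=\sum_i\Big[(1-\rho_i)|u_{i-1}-b_i|^2-\frac{1-\rho_i}{\rho_i}|b_i|^2-|u_i|^2\Big].$$
By convexity, $|u-b|^2\le|u|^2/(1-\rho)+|b|^2/\rho$. The $i$th term is therefore at most $|u_{i-1}|^2-|u_i|^2$, and these bounds sum to zero around the ring.

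Thus $U$ and $A$ are contractions in the norm $\|X\|_V=(V(X)/\kappa)^{1/2}$. This norm satisfies $(2/\Lambda)\|X\|^2\le\|X\|_V^2\le4\|X\|^2$.

*b)* We first claim that
$$\|(e^{\iota\theta}I-U)^{-1}\|_V\le CR\qquad\text{for }|\theta|\le\tau_1^{-1/2}. \tag{9}$$
For $|\theta|\le c\kappa/n$ with $c$ small, this follows from the first part of Lemma 3 and a Neumann series. For the remaining $\theta$, Lemma 2 gives $\varepsilon(\theta)\ge\min\{c\kappa,n/\tau_1\}$, and the second part applies.

Let $|z|=1$ and write $\zeta=2z-1=|\zeta|e^{\iota\theta}$ with $|\theta|\le\pi$. Then $zI-A=(\zeta I-U)/2$ and $1\le|\zeta|\le3$. Moreover,
$$\frac{4\theta^2}{\pi^2}\le|\zeta-1|^2=2(|\zeta|^2-1)\le8(|\zeta|-1).$$

Fix a small constant $c_1>0$. If $|\zeta|-1\ge c_1/R$, contractivity gives $\|(\zeta I-U)^{-1}\|_V\le R/c_1$. Otherwise $\theta^2\le2\pi^2c_1/R\le1/\tau_1$, because $R\ge\tau_1$. In that case $\zeta$ is within $c_1/R$ of a point covered by (9), and a Neumann series applies again.

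Hence $\|(zI-A)^{-1}\|_V\le R'$ on the unit circle, where $1\le R'=CR$. In particular, the contraction $A$ is Schur stable.

*c)* We use the standard Parseval argument behind the Gearhart–Prüss theorem (see [12]). With $\lambda=1+1/R'$, the resolvent identity gives
$$\|(zI-A)^{-1}X\|_V\le2\|(\lambda zI-A)^{-1}X\|_V,\qquad|z|=1 .$$
Squaring and integrating over the circle yields
$$\sum_{k\ge0}\|A^kX\|_V^2\le4\sum_{k\ge0}\lambda^{-2k-2}\|A^kX\|_V^2\le2R'\|X\|_V^2 .$$
The terms on the left are nonincreasing, so $\|A^k\|_V\le1/2$ for $k\ge8R'$. Iterating and applying Lemma 1 proves the bound on $E$. The velocities are then summable, so the positions converge to a configuration with $g=0$. $\square$

**Remark 2.** The vertex robots need not compute $\tau_1$. Robot $s_i$ can use
$$\kappa_i=\tfrac14\,n_i^{-1/(2m-1)},$$
which requires only $m$ and its own chain length. If $\tau_1\le\gamma\tau_1^*$ with $\gamma\ge1$, Theorem 3 gives $R\le4\gamma^2n^{2m/(2m-1)}$. By Theorems 1 and 2, this is the optimal order for typical lengths under constant overshoot.

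### C. Centralized control with prescribed overshoot

**Theorem 4.** There is a constant $K_0=K_0(m,\Lambda)$ such that, for all $K\ge K_0$,
$$\frac{\tau_K}{40}\le\inf_{0<\delta\le1}T(\delta,K)\le T(\tfrac12,K)\le C\tau_K .$$

*Proof:* It suffices to prove $T(\frac12,CK)\le C\tau_K$ for all $K\ge1$, since $\tau_{K/K_0}\le K_0\tau_K$. We first control the auxiliary system
$$Y(t+1)=W(Y(t),u(t)),\qquad Y(0)=X(0),$$
and then transfer the result to (8).

*a) Polynomial description.* List the entries of chain $i$ in the order
$$x_{s_{i-1}},\dots,x_{s_i-1},\ -y_{s_i-1},\dots,-y_{s_{i-1}} .$$
Regard them as the coefficients of a polynomial $\psi_i(D)$ modulo $D^{2n_i}-1$, normed by its coefficient vector. By (7), one step is
$$\psi_i\mapsto D\psi_i+u_{i-1}-D^{n_i}u_i .$$
We call $D^{-t}\psi_i(t)$ the *content* of chain $i$. It has the same norm as $\psi_i(t)$ and is constant when the input is zero. Writing $\hat u_i=\sum_tu_i(t)D^{-t-1}$, a completed input changes the content by
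$$\hat u_{i-1}-D^{n_i}\hat u_i\pmod{D^{2n_i}-1}. \tag{10}$$

Suppose an input lasts $O(n)$ steps. Each coefficient then receives $O(1)$ input values, so the change at any intermediate time has norm at most $C\|u\|$. Here $\|u\|$ is the 2-norm over all vertices and times.

*b) Collecting the error in one chain.* Set $u_0=0$. For $i=1,\dots,m-1$ in turn, choose $u_i$ supported in $[0,2n_i)$ so that (10) equals $-\psi_i(0)$. This is possible because $2n_i$ consecutive powers of $D$ form an orthonormal basis. The resulting input satisfies $\|u\|\le C\|X(0)\|$.

Afterwards, chains $1,\dots,m-1$ are empty, and chain $m$ has a content $f$ with $\|f\|\le C\|X(0)\|$. Since $Y\in\mathcal H$, we have $f(1)=0$.

Evaluate $f$ at the roots $\zeta=e^{\iota\theta}$ of $\zeta^{2n_m}=1$, with $|\theta|\le\pi$. Call a root *low* if $0<|\theta|\le\tau_K^{-1/2}$. Let $f=f_{\rm lo}+f_{\rm hi}$ be the orthogonal decomposition in which $f_{\rm lo}$ agrees with $f$ at the low roots and vanishes at the others.

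At a low root $|\theta|\ge\pi/n_m$, so Lemma 2 gives $\varepsilon(\theta)\ge n/(\Lambda K\tau_K)$. Each $\zeta^{2n_i}$ is an $n_m$th root of unity, so this nonzero quantity is also at least $4/n_m$. Therefore
$$1/\varepsilon(\theta)\le C\min\{K\tau_K/n,\ n\}. \tag{11}$$

*c) Canceling the low frequencies.* Fix $h\in\{1,\dots,m\}$ and a signal $\beta_h$ supported in $[0,2n_m)$. Define delays $d_i\in[0,2N]$ by $d_0=N$ and
$$d_i=\begin{cases}d_{i-1}-n_i,&i=h,\\ d_{i-1}+n_i,&i\ne h,\end{cases}\qquad1\le i\le m-1 .$$
Apply $u_i(t)=\beta_h(t-d_i)$ for $0\le i\le m-1$, so that $\hat u_i=D^{-d_i}\hat\beta_h$. Then (10) vanishes for $i<m$. Since $d_{m-1}\equiv2N-n_m-2n_h\pmod{2n_m}$, the content of chain $m$ changes by $G_h\hat\beta_h$, where
$$G_h(D)=D^{n_m-N}\big(D^{2n_h-N}-1\big).$$

At every root, $|G_h(\zeta)-G_m(\zeta)|=|\zeta^{2n_h}-1|$. For each low root we can therefore select an index $h$ with $|G_h(\zeta)|\ge\varepsilon(\theta)/2$. Set $\hat\beta_h(\zeta)=-f(\zeta)/G_h(\zeta)$ for the selected index, and set all other values of the $\hat\beta_h$ to zero.

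Let $u^\sharp$ be the sum of the $m$ resulting inputs. It lasts $O(n)$ steps, adds $-f_{\rm lo}$ to chain $m$, and leaves the other contents unchanged. With $J=\lceil\tau_K/n\rceil$, Parseval's identity and (11) give
$$\|u^\sharp\|/J\le C\min\{K,n\}\|f\| .$$

Choose a multiple $P=O(n)$ of $2n_m$ such that $u^\sharp$ and the input of step b) are supported in $[0,P)$. After step b), apply $u^\sharp/J$ with the delays $P,2P,\dots,JP$. Since $D^P=1$ on chain $m$, its content after $l$ completed copies is $f_{\rm hi}+(1-l/J)f_{\rm lo}$, and the other chains are empty. At most one copy is in progress at any time, so
$$\|Y(t)\|\le C\min\{K,n\}\|X(0)\|\qquad\text{for all }t. \tag{12}$$
From time $t_1=(J+1)P\le C\tau_K$ onward, only $\psi_m(t)=D^tf_{\rm hi}$ remains.

*d) Returning to the robots.* Let $Z_k$ be the number of heads in $k$ fair coin tosses. At time $k$, apply the deterministic command $\mathbb E\,u(Z_k)$. By linearity,
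$$\mathbb E\,Y(Z_{k+1})=\tfrac12\mathbb E\,Y(Z_k)+\tfrac12W\big(\mathbb E\,Y(Z_k),\mathbb E\,u(Z_k)\big).$$
Thus the solution of (8) is $X(k)=\mathbb E\,Y(Z_k)$. By (12) and Lemma 1, $E(k)\le CKE(0)$ for all $k$.

For $k\ge4t_1$, Hoeffding's inequality gives $\Pr(Z_k<t_1)\le e^{-k/8}$. By (12), $X(k)$ is then within $Cne^{-k/8}\|X(0)\|$ of the state that has $((1+D)/2)^kf_{\rm hi}$ on chain $m$ and is zero elsewhere. At every root where $f_{\rm hi}$ is nonzero,
$$|(1+\zeta)/2|=\cos(\theta/2)\le e^{-\theta^2/8}\le e^{-1/(8\tau_K)} .$$
It follows that
$$\|X(k)\|\le C\big(ne^{-k/8}+e^{-k/(8\tau_K)}\big)\|X(0)\|,\qquad k\ge4t_1 .$$
Since $\tau_K\ge n$, Lemma 1 gives $E(k)\le E(0)/2$ once $k$ exceeds a sufficiently large constant times $\tau_K$. $\square$

## V. EXAMPLES AND COMPARISONS

### A. Equal and nearly equal chains

Suppose the chain lengths differ by at most $d$. Taking $p=(1,\dots,1)$ in (4) gives
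$$\tau_K\ge\frac{n^2}{1+Kd}. \tag{13}$$
The hexagon simulated in [1] has equal chains. For such teams, no vertex strategy improves on quadratic time, however large the overshoot.

### B. An explicit optimal allocation

For an integer $B\ge2$, take
$$n=n_m=B^{2m-1},\qquad n_i=n(1+B^{-i}),\quad1\le i\le m-1 .$$
We claim that $\tau_1\le4B^{2m}=4n^{2m/(2m-1)}$.

If $p_m>B^{m-1}/2$, then $\nu(p)^2>1/(4B^{2m})$. Otherwise, let $i\ge1$ be the least index with $p_mB^{-i}\le1/2$. Then $i\le m-1$ and $p_mB^{-i}\ge1/(2B)$. The number $p_mn_i/n_m=p_m+p_mB^{-i}$ is therefore at distance at least $1/(2B)$ from every integer. Hence $\sigma(p)\ge1/(2Bn_i)\ge1/(4B^{2m})$, which proves the claim.

The law of Remark 2 thus attains the optimal order on this family, although the relative imbalance $1/B$ tends to zero. By (13), an imbalance of smaller order would not suffice under constant overshoot.

### C. Comparison

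Table I collects the orders of the time needed to halve the error. For typical lengths and constant overshoot, the optimal exponent is $6/5$ for a triangle, $8/7$ for a quadrilateral and $12/11$ for a hexagon.

**TABLE I. Worst-case number of steps needed to halve the error**

| Vertex strategy | Equal chains | Typical chains |
|---|---|---|
| Law of [1], any gain | at least $n^2/\pi^2$ | at least $n^2/\pi^2$ |
| Law (2), $\delta=1/2$, $\kappa_i=n/(4\tau_1)$ | $\Theta(n^2)$ | $\Theta(n^{2m/(2m-1)})$ |
| Best strategy with overshoot $K\ge K_0$ | $\Theta(n^2)$ | $\Theta(\tau_K^*)$ |

Finally, $\tau_K^*=O(n)$ exactly when $K$ is at least of order $n^{1/(2m-2)}$. This overshoot is necessary for linear time for all comparable chain lengths, and it is sufficient for typical ones.

## VI. CONCLUSION

For followers obeying (1) and a fixed number of chains of known, comparable lengths, we have shown that the optimal convergence time is of order $\tau_K$ whenever the overshoot bound $K$ exceeds a constant. Under constant overshoot, a change of gains in the controller of [1] is already optimal in order among all vertex strategies. The results are asymptotic, and the constants in the upper bounds have not been optimized. The second follower rule of [1], which uses delayed velocities, is not treated here. It remains open whether a distributed feedback law can attain $\tau_K$ when $K$ grows with $n$.

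## APPENDIX

### A. Proof of Theorem 2

(a) The upper bound follows from $\nu(p)\ge1/(\Lambda n)$.

For the lower bound we use Dirichlet's theorem [13]. It states that, for $m-1$ real numbers $\xi_i$ and an integer $Q\ge1$, there is an integer $1\le a\le Q^{m-1}$ such that every $a\xi_i$ is within $1/Q$ of an integer.

Let chain $h$ be a shortest one. Apply the theorem to $\xi_i=n_i/n_h$, $i\ne h$, with $Q=\lceil(Kn)^{1/(2m-1)}\rceil\ge2$. Put $p_h=a$, and let $p_i$ be the approximating integers. They are positive because $\xi_i\ge1$, and they satisfy $|p_i/n_i-p_h/n_h|\le1/(Qn)$. Therefore
$$\nu(p)^2+K\sigma(p)\le\frac{4Q^{2m-2}}{n^2}+\frac{2K}{Qn}\le C\Big(\frac{K^{m-1}}{n^m}\Big)^{2/(2m-1)} .$$
Together with $\tau_K\ge n$, this proves (a).

(b) Put $\bar\tau=\gamma\tau_K^*\ge n$. If $\tau_K>\bar\tau$, some $p$ satisfies $\nu(p)<\bar\tau^{-1/2}$ and $\sigma(p)<1/(K\bar\tau)$. Thus
$$p_m\le P_0:=2n\bar\tau^{-1/2},\qquad|p_in_m-p_mn_i|\le P_1:=\frac{4n^2}{K\bar\tau}\le4n .$$

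Fix $n_m$ and $p_m$. For $i<m$, the second inequality forces $p_i\le6p_m$, and each $p_i$ allows at most $2P_1/p_m+1$ values of $n_i$. So at most $12P_1+6P_0$ values of $n_i$ are possible. Independence and a union bound over $p_m$ give
$$\Pr(\tau_K>\bar\tau)\le P_0\Big(\frac{12P_1+6P_0}n\Big)^{m-1}\le C\Big(\frac{n^m}{K^{m-1}\bar\tau^{\,m-1/2}}+\frac n{\bar\tau^{\,m/2}}\Big).$$
The two terms in the last parentheses are at most $\gamma^{-(m-1/2)}$ and $\gamma^{-m/2}$, respectively. Since $m\ge3$, the claim follows. $\square$

### B. Proof of Lemma 3

Let $\zeta=e^{\iota\theta}$ and $X\in\mathcal H$. Put $F=\zeta X-UX$ and $\eta=\sqrt n\,\|F\|$. It suffices to bound $\|X\|$ in terms of $\|F\|$.

The absolute values of the entries of $F$ on any chain sum to $O(\eta)$. Solving $\zeta X=UX+F$ along chain $i$ gives, for $j=s_{i-1}+l$ and $0\le l<n_i$,
$$x_j=\zeta^{n_i-1-l}a_i+O(\eta),\qquad y_j=-\zeta^{l-n_i}\rho_ia_i+O(\eta). \tag{14}$$
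Since $a_i=u_i/(2\kappa_i)$, it follows that
$$\|X\|\le C\sqrt n\,\big(\kappa^{-1}\max_i|u_i|+\eta\big). \tag{15}$$
On the first edge of the chain, $\zeta x_{s_{i-1}}=u_{i-1}-y_{s_{i-1}}+O(\eta)$. Substituting (14) yields
$$\frac{\zeta^{2n_i}-\rho_i}{1-\rho_i}\,u_i=\zeta^{n_i}u_{i-1}+O(\eta). \tag{16}$$

First let $\zeta=1$. By (16), the $u_i$ differ from each other by $O(\eta)$. By (14) and $X\in\mathcal H$,
$$\sum_in_i\frac{1+\rho_i}{1-\rho_i}\,u_i=O(n\eta).$$
All the weights in this sum are at least $n$. A weighted average of the $u_i$ is therefore $O(\eta)$, and hence so is each $u_i$. Now (15) gives $\|X\|\le Cn\|F\|/\kappa$.

Next let $\varepsilon=\varepsilon(\theta)>0$. The modulus $H_i$ of the coefficient on the left of (16) satisfies
$$H_i^2=1+\frac{\rho_i|\zeta^{2n_i}-1|^2}{(1-\rho_i)^2}.$$
So $H_i\ge1$ for all $i$, and $H_h^2\ge1+\varepsilon^2/(8\kappa^2)$ for some $h$.

Follow the inequalities $H_i|u_i|\le|u_{i-1}|+C\eta$ once around the ring, starting after index $h$. This gives $|u_i|\le|u_h|+C\eta$ for all $i$, and $(H_h-1)|u_h|\le C\eta$. Hence
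$$\max_i|u_i|\le C\big(1+\kappa^2/\varepsilon^2\big)\eta ,$$
and (15) completes the proof. $\square$
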